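# A Short Proof of the Cone Programming Reformulation for Robust Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu considered the robust maximum risk-adjusted return problem for a factor model whose mean returns and factor loadings range over a "joint" ellipsoid of positive radius. He showed that this problem is equivalent to a cone program, and his proof quotes the S-lemma for its nontrivial direction. We give a short, self-contained proof under the same assumptions. The multiplier is defined as the infimum of a ratio. Any larger multiplier forces the Lagrangian to attain its minimum over the ellipsoid at an interior point, and an interior minimizer of a quadratic function is a global minimizer. The proof needs no separation theorem, multiplier rule, diagonalization or case distinction. When the risk-aversion parameter is positive and the factor covariance matrix is nonzero, we also shorten Lu's proof that the cone program and its dual are strictly feasible.

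**Key words:** Robust optimization, portfolio selection, cone programming, S-lemma.

**MSC 2020 subject classification.** Primary: 90C22; secondary: 90C20, 91G10.

## 1 Introduction

In the mean-variance model of Markowitz [15], an investor weighs the expected return of a portfolio against its variance. Both quantities have to be estimated, and robust models protect against estimation error by optimizing the worst case over an uncertainty set (see [7] for a survey). For a factor model of the returns, Goldfarb and Iyengar [8] used separate uncertainty sets for the mean return vector and the factor loading matrix. Lu [13] (see also [14]) replaced them by one "joint" ellipsoid. His main result, Theorem 4.4 of [13], states that the resulting robust maximum risk-adjusted return (RAR) problem is equivalent to an explicit cone program.

The difficulty is that the worst case is the minimum of a *concave* quadratic function over an ellipsoid, so convex duality does not apply to it. Lu quotes the S-lemma at this point, and completes the proof with a Taylor expansion, a lemma on Kronecker products and a Schur complement. A self-contained version of his argument must therefore include a proof of the S-lemma, at least for ellipsoids.

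Many such proofs are available. Pólik and Terlaky [16] present three. Yakubovich's [20] combines the convexity theorem of Dines [4] with separation, the second uses semidefinite duality and rank-one solutions [2, 18], and the third uses a lemma of Yuan [21]. Other approaches rely on dual cone calculus [9], a minimax theorem [19], simultaneous diagonalization [1] or hidden convexity of quadratic systems [10]. The two shortest arguments that we know are the following.

i) The trust-region argument of Gay [6] and Sorensen [17] obtains a multiplier from the first-order conditions at a constrained minimizer. It then proves that the Hessian of the Lagrangian is positive semidefinite along chords of the boundary, and reaches the tangent directions by a limit.

ii) The argument of Krein and Šmul'jan [11] (see also [3, Chapter II]) applies after homogenization. It compares the ratio of the two quadratic forms at vectors on opposite sides of the constraint, by constructing null vectors of the constraint form in the plane that they span.

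Both arguments work on the boundary of the ellipsoid and depend on how lines meet it.

In this paper, we prove Lu's theorem by an argument that avoids this work altogether. We take the multiplier slightly too large, which moves the minimizer of the Lagrangian into the interior, where the constraint can be ignored. The only facts needed for this step are that a continuous function attains its minimum on a compact set, and that a local minimizer of a parabola is global. The rest of the theorem follows from one identity.

The statements proved here are not new: the theorems are Lu's, and Lemma 3.1 is the S-lemma for an ellipsoid. The ratio formula for the multiplier goes back to [11], and replacing a ratio by a parametrized difference is the device of Dinkelbach [5]. Our contribution is the interior-minimizer argument, which we have not seen in the literature, and the resulting proof of Lu's theorem.

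The paper is arranged as follows. Section 2 states the robust problem and the cone program. Section 3 proves their equivalence and then treats strict feasibility. Section 4 contains some final remarks.

## 2 Factor model and joint uncertainty set

In this section, we recall the setting of [13]. We write $X\succeq0$ (resp. $X\succ0$) if $X$ is symmetric and positive semidefinite (resp. definite). Also, $X\bullet Y=\sum_{i,j}X_{ij}Y_{ij}$, the symbol $\otimes$ is the Kronecker product, and $e$ is the vector of ones.

There are $n$ assets and $m$ factors. The return vector is $r=\mu+V^Tf+\epsilon$, where $\mu\in\Re^n$ and $V\in\Re^{m\times n}$. The vectors $f$ and $\epsilon$ are independent centered normal vectors with covariance matrices $F\succeq0$ and $D\succeq0$, and $D$ is diagonal. A portfolio $\phi$ belongs to $\Phi=\{\phi\in\Re^n: e^T\phi=1,\ \phi\ge0\}$. Its return has mean $\mu^T\phi$ and variance $\phi^T(V^TFV+D)\phi$.

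Let $V_i$ be the $i$th column of $V$. Throughout, we identify $(\mu,V)$ with the column vector
$$
x=(x_1,\dots,x_n)\in\Re^N,\qquad x_i=(\mu_i,V_i)\in\Re^{m+1},\qquad N=(m+1)n.
$$
A linear regression with a design matrix $A$ of full column rank gives estimates $\bar x_i$ of $x_i$ and estimates $s_i^2>0$ of the residual variances. The joint uncertainty set with confidence level $\omega>0$ is
$$
\mathcal S_{\mu,v}=\{x: g(x)\ge0\},\qquad g(x)=\hat c-(x-\bar x)^TR(x-\bar x), \tag{1}
$$
where $\hat c=\hat c(\omega)$ and $R$ is block diagonal with blocks $A^TA/s_i^2$. We have $\hat c>0$, since otherwise the set would contain at most the point $\bar x$ and would have confidence level zero. All that we use about this construction is that
$$
R\succ0,\qquad \hat c>0. \tag{2}
$$
In particular, $\mathcal S_{\mu,v}$ is compact and $g\le g(\bar x)=\hat c$.

For a risk-aversion parameter $\theta\ge0$, the robust maximum RAR problem is
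$$
\max_{\phi\in\Phi}\ \big\{w(\phi)-\theta\phi^TD\phi\big\},\qquad w(\phi)=\min_{(\mu,V)\in\mathcal S_{\mu,v}}\big\{\mu^T\phi-\theta\phi^TV^TFV\phi\big\}. \tag{3}
$$

To state the cone program, let
$$
h=-R\bar x,\qquad \eta=\bar x^TR\bar x-\hat c,\qquad \hat F=\begin{pmatrix}0&0\\0&F\end{pmatrix}\in\Re^{(m+1)\times(m+1)},
$$
and let $q=(\phi_1,0,\dots,\phi_n,0)\in\Re^N$, where each $0$ lies in $\Re^m$. Let $\mathcal L^k=\{z\in\Re^k:z_1\ge\|(z_2,\dots,z_k)\|\}$ be the second-order cone. Lu's program, problem (43) of [13], is
$$
\begin{array}{cl}
\max\limits_{\phi,S,\tau,\nu,t}&\nu-\theta t\\[1mm]
\text{s.t.}&M:=\begin{pmatrix}\tau R-2\theta S\otimes\hat F&\tau h+q\\ \tau h^T+q^T&\tau\eta-2\nu\end{pmatrix}\succeq0,\\[4mm]
&P:=\begin{pmatrix}1&\phi^T\\ \phi&S\end{pmatrix}\succeq0,\\[4mm]
&(1+t,\ 1-t,\ 2D^{1/2}\phi)\in\mathcal L^{n+2},\qquad \tau\ge0,\qquad\phi\in\Phi,
\end{array} \tag{4}
$$
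where $S$ is a symmetric $n\times n$ matrix.

## 3 Cone programming reformulation

In this section, we prove that (3) and (4) are equivalent. We begin with the lemma that supplies the multiplier.

**Lemma 3.1** *Assume (2). Let $H$ be a polynomial on $\Re^N$ of degree at most two that is nonnegative on $\mathcal S_{\mu,v}$, and let*
$$
\tau=\inf\{H(x)/g(x):\ g(x)>0\}\in[0,\infty).
$$
*Then $H\ge\tau g$ on all of $\Re^N$.*

*Proof.* On $\mathcal S_{\mu,v}$, the inequality $H\ge\tau g$ holds by the definition of $\tau$ and the hypothesis on $H$. Given $\delta>0$, let $y$ minimize $H_\delta=H-(\tau+\delta)g$ over $\mathcal S_{\mu,v}$. The definition of $\tau$ gives $H_\delta(y)<0$, whereas $H_\delta=H\ge0$ wherever $g=0$. Hence $y$ is an interior point. On each line through $y$, the function $H_\delta$ is then a parabola or a constant with a local minimum at $y$, so $y$ minimizes $H_\delta$ over $\Re^N$. Thus, for every $x\in\Re^N$,
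$$
H(x)-(\tau+\delta)g(x)\ \ge\ H_\delta(y)\ \ge\ -\delta g(y)\ \ge\ -\delta\hat c .
$$
Letting $\delta\downarrow0$ completes the proof. ■

We can now prove Theorem 4.4 of [13].

**Theorem 3.2** *Assume (2), $F\succeq0$, $D\succeq0$ and $\theta\ge0$. A triple $(\phi,\nu,t)\in\Phi\times\Re\times\Re$ extends to a feasible point of (4) if and only if*
$$
\nu\le w(\phi),\qquad t\ge\phi^TD\phi. \tag{5}
$$
*Consequently, problems (3) and (4) have the same optimal value and the same optimal portfolios.*

*Proof.* Since $(1+t)^2-(1-t)^2=4t$, the second-order cone constraint says exactly that $t\ge\phi^TD\phi$. Next, we have $x^TRx+2h^Tx+\eta=-g(x)$, $q^Tx=\mu^T\phi$ and $x_i^T\hat Fx_j=V_i^TFV_j$. Therefore
$$
\begin{pmatrix}x\\1\end{pmatrix}^TM\begin{pmatrix}x\\1\end{pmatrix}=2\big(\mu^T\phi-\theta\,S\bullet V^TFV-\nu\big)-\tau g(x). \tag{6}
$$
By scaling and continuity, $M\succeq0$ if and only if (6) is nonnegative for all $x\in\Re^N$.

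Suppose that (5) holds. Take $S=\phi\phi^T$, so that $P=(1,\phi)(1,\phi)^T\succeq0$. The first term on the right of (6) is then $H(x)=2(\mu^T\phi-\theta\phi^TV^TFV\phi-\nu)$, which is nonnegative on $\mathcal S_{\mu,v}$. With the $\tau\ge0$ of Lemma 3.1, we obtain $M\succeq0$.

Conversely, suppose that $(\phi,S,\tau,\nu,t)$ is feasible. Evaluating the quadratic form of $P$ at $(-u^T\phi,u)$ gives $u^TSu\ge(u^T\phi)^2$ for every $u\in\Re^n$. Summing over the rows $u^T$ of $F^{1/2}V$ gives $S\bullet V^TFV\ge\phi^TV^TFV\phi$. For $x\in\mathcal S_{\mu,v}$ we have $\tau g(x)\ge0$, so (6) yields $\mu^T\phi-\theta\phi^TV^TFV\phi\ge\nu$. Hence (5) holds.

Finally, for each $\phi\in\Phi$, the maximum of $\nu-\theta t$ subject to (5) is $w(\phi)-\theta\phi^TD\phi$, which is the objective of (3). ■

This completes the proof of the main result. We next turn to its companion, Theorem 4.5 of [13]. Attach multipliers $X$, $Y$ and $z=(z_1,z_2,\tilde z)$ to the first three constraints of (4), and $\lambda$ to the equation $e^T\phi=1$. Partition $X$ like $M$ and $Y$ like $P$, and let $X_{11}^{ij}$ be the $(i,j)$ block of order $m+1$ in $X_{11}$. The dual of (4) is
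$$
\begin{array}{cl}
\min\limits_{X,Y,z,\lambda}&Y_{11}+z_1+z_2+\lambda\\[1mm]
\text{s.t.}&\lambda e-2\Psi(X_{12})-2Y_{21}-2D^{1/2}\tilde z\ge0,\\[1mm]
&-\begin{pmatrix}R&h\\h^T&\eta\end{pmatrix}\bullet X\ge0,\\[4mm]
&(Y_{22})_{ij}=2\theta\,\hat F\bullet X_{11}^{ij},\quad i,j=1,\dots,n,\\[1mm]
&z_1-z_2=\theta,\qquad 2X_{22}=1,\\[1mm]
&X\succeq0,\qquad Y\succeq0,\qquad z\in\mathcal L^{n+2},
\end{array} \tag{7}
$$
where $\Psi$ maps a vector $(\mu,V)\in\Re^N$ to $\mu$. A feasible point of (4) or (7) is *strictly feasible* if its scalar inequalities are strict and its cone constraints hold in the interior.

As in [13], solvability will follow from the conic duality theorem [2, Theorem 2.4.1]: if a cone program and its dual are both strictly feasible, then both attain their optimal values, and these values agree. The construction below follows Lu's, except that $X$ is a moment matrix, an idea familiar from polynomial optimization [12]. This removes the matrix computations.

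**Theorem 3.3** *In addition to the assumptions of Theorem 3.2, suppose that $\theta>0$ and $F\neq0$. Then (4) and (7) are strictly feasible. Hence both are solvable, with no duality gap.*

*Proof.* In (4), take $\phi=e/n$, $t>\phi^TD\phi$ and $S=\phi\phi^T+I$. Then $P\succ0$, and the second-order cone constraint holds strictly. Since $R\succ0$, the leading block of $M$ is positive definite for some $\tau>0$. For this $\tau$, the polynomial (6) is bounded below, so it is positive everywhere once $\nu$ is sufficiently negative. The quadratic form of $M$ is then positive at every $(x,1)$ and at every nonzero $(x,0)$, so $M\succ0$.

For (7), let $x=(\mu,V)$ be uniformly distributed on $\mathcal S_{\mu,v}$, and set
$$
X=\frac12\,\mathrm E\left[\begin{pmatrix}x\\1\end{pmatrix}\begin{pmatrix}x\\1\end{pmatrix}^T\right],\qquad
Y=\begin{pmatrix}1&0\\0&\theta\,\mathrm E[V^TFV]\end{pmatrix},\qquad z=(\theta,0,0).
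$$
These satisfy the equations in (7), and $z$ is interior to $\mathcal L^{n+2}$. The second inequality in (7) is strict because its left side is $\mathrm E[g(x)]/2>0$, and the first is strict for large $\lambda$. A nonzero affine function of $x$ is almost surely nonzero, so $X\succ0$. For $u\ne0$, the linear map $V\mapsto F^{1/2}Vu$ is nonzero because $F\ne0$. Hence $\mathrm E\|F^{1/2}Vu\|^2>0$, and $Y\succ0$. The conic duality theorem gives the last assertion. ■

## 4 Concluding Remarks

We proved Lu's cone programming reformulation under its original assumptions, using only Lemma 3.1 and the identity (6). The proof also exhibits an optimal solution of (4) for each optimal portfolio $\phi$. One takes $S=\phi\phi^T$, $\nu=w(\phi)$ and $t=\phi^TD\phi$, with $\tau$ given by the ratio in Lemma 3.1.

Unlike the arguments i) and ii) of Section 1, the proof of Lemma 3.1 uses nothing about the shape of the boundary. With $\hat c$ read as $\max g$, it applies word for word to any continuous $H$ and $g$ for which: i) the set $\{g\ge0\}$ is compact and contains a point where $g>0$; and ii) for each $\lambda>0$, every local minimizer of $H-\lambda g$ is global. The degree of $H$ and $g$ served only to verify the second condition, which also holds when $H$ is convex and $g$ is concave. Thus, for a single constraint with a compact feasible set, the multiplier exists for the same reason in the nonconvex quadratic case as in the convex case. Compactness is used in the argument, and we make no claim here about the S-lemma for unbounded sets, which Lu's theorem does not need.
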